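# ALMOST EVERYWHERE CONVERGENCE OF GREEDY EXPANSIONS ALONG SUBSEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy expansion (matching pursuit) of a function $f\in L_2(\mu)$ converges in norm, but it may diverge almost everywhere, even for the trigonometric system and Lebesgue measure. We ask which sequences $\{m_j\}$, fixed in advance, make the partial sums $G_{m_j}(f)$ converge almost everywhere. Let $\nu$ be the supremum over $M$ of the number of terms $m_j$ in $(M,e^M]$. For the trigonometric system and a convex sequence $\{m_j\}$ we prove that convergence holds for all Borel probability measures $\mu$ on the circle and all $f\in L_2(\mu)$ if and only if $\nu<\infty$. In the same setting the best constant, uniform in $\mu$, in the $L_2$ maximal inequality is of order $\log(1+\nu)$. The positive statements need no convexity. They also hold for Schmidt expansions of square integrable kernels, for greedy rank-one expansions in any fixed number of variables, and for the Gabor dictionary. Our counterexamples use a measure that depends on the sequence, and we do not decide whether the condition is necessary for Lebesgue measure alone.

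## 1. Introduction

This paper concerns the pointwise behavior of the following nonlinear expansion. Let $\mu$ be a $\sigma$-finite measure, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ be the norm and the inner product of the complex space $L_2(\mu)$. A *dictionary* is a set $\mathcal D\subset L_2(\mu)$ of functions of norm one whose span is dense. Put
$$\rho(h):=\sup_{g\in\mathcal D}|\langle h,g\rangle|.$$
Given $f\in L_2(\mu)$ and $t\in(0,1]$, set $f_0:=f$. For $m\ge1$ choose $g_m\in\mathcal D$ such that
$$|\langle f_{m-1},g_m\rangle|\ge t\rho(f_{m-1}), \tag{1.1}$$
and define
$$c_m:=\langle f_{m-1},g_m\rangle,\qquad f_m:=f_{m-1}-c_mg_m,\qquad G_m:=G^t_m(f,\mathcal D):=\sum_{l=1}^m c_lg_l,\qquad G_0:=0.$$
This is the Weak Greedy Algorithm of [T]. For $t=1$ it is known as the Pure Greedy Algorithm, or matching pursuit [MZ]. Any sequence $\{g_m\}$ satisfying (1.1) is called a *realization*.

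Two special cases are classical. For the trigonometric system $\mathcal T:=\{e^{ikx}\}_{k\in\mathbb Z}$, normalized Lebesgue measure and $t=1$, we get the Fourier series arranged by decreasing absolute values of the coefficients. For the products $a(x)b(y)$ and $t=1$ we get the Schmidt (singular value) expansion of a kernel. Note that $\mathcal T$ is a dictionary in $L_2(\mu)$ for every Borel probability measure $\mu$ on $\mathbb T$.

By a theorem of Jones [J], $G_m\to f$ in norm for every dictionary. Pointwise convergence depends on the dictionary. It holds for wavelet bases (Tao [Ta]) and for a certain uniformly bounded orthonormal basis (Kostyukovsky and Olevskii [KO]); see also [BFOT] for maximal inequalities related to greedy bases. For the trigonometric system the question was posed by Carleson and Coifman, and Körner [K1], [K2] showed that divergence almost everywhere is possible, even for continuous $f$. Nielsen [N] recently extended this to the characters of every infinite compact abelian group. Körner's example, applied to the kernel $f(x-y)$, shows that a Schmidt expansion may also diverge almost everywhere.

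Norm convergence gives an almost everywhere convergent subsequence that depends on $f$. We look for one subsequence that serves all $f$, as lacunary sequences do in Kolmogorov's theorem on ordinary Fourier sums. Our starting point is a theorem of Konyagin and Temlyakov [KT1]. They proved that a decreasing majorant $\{A_n\}$ of the rearranged Fourier coefficients of a continuous function guarantees uniform convergence of greedy approximants exactly when $\sum_{M<n\le e^M}A_n\to0$. Exponential growth also governs their Cauchy-type criterion for uniform convergence in [KT2]. It turns out that the same intervals $(M,e^M]$ control convergence almost everywhere, with no assumption on the function beyond $f\in L_2(\mu)$.

For a strictly increasing sequence $\mathcal M=\{m_j\}_{j=1}^\infty$ of positive integers denote
$$\nu(\mathcal M):=\sup_{M\ge0}\,\bigl|\{j:\ M<m_j\le e^M\}\bigr|.$$
For instance, $\nu(\mathcal M)=1$ if $m_{j+1}\ge e^{m_j}$ for all $j$. We call $\mathcal M$ *convex* if the differences $m_j-m_{j-1}$, where $m_0:=0$, do not decrease. Every sequence with $m_{j+1}\ge 2m_j$ is convex.

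**Theorem 1.** *For a convex sequence $\mathcal M=\{m_j\}$ the following are equivalent.*

*a) $\nu(\mathcal M)<\infty$.*

*b) For every Borel probability measure $\mu$ on $\mathbb T$, every $f\in L_2(\mu)$, every $t\in(0,1]$ and every realization, $G^t_{m_j}(f,\mathcal T)\to f$ $\mu$-almost everywhere.*

Theorem 1 follows from the next two theorems. The first is proved in Section 3 and covers three families of dictionaries.

(I) The measure $\mu$ is a probability measure, and the dictionary $\mathcal D$ is a multiplicative group of unimodular functions.

(II) The measure is a product $\mu_1\times\dots\times\mu_d$ of $\sigma$-finite measures, and $\mathcal D$ consists of all functions $a_1(x_1)\cdots a_d(x_d)$ of norm one.

(III) The measure is Lebesgue measure on $\mathbb R$, and $\mathcal D$ is the Gabor dictionary of [MZ]. It consists of the functions $s^{-1/2}\gamma((x-u)/s)e^{i\xi x}$, where $s>0$, $u,\xi\in\mathbb R$ and $\gamma(x):=2^{1/4}e^{-\pi x^2}$.

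**Theorem 2.** *Let $\mathcal D$ be of type* (I), (II) *or* (III)*, and let $\nu(\mathcal M)<\infty$. Then for every $f\in L_2(\mu)$, every $t\in(0,1]$ and every realization,*
$$\Bigl\|\sup_j|G^t_{m_j}(f,\mathcal D)|\Bigr\|\le Ct^{-1/2}\log(1+\nu(\mathcal M))\,\|f\|, \tag{1.2}$$
*and $G^t_{m_j}(f,\mathcal D)\to f$ almost everywhere. The constant $C$ is absolute in cases* (I) *and* (III) *and depends only on $d$ in case* (II)*.*

In particular, if $\sum_n s_na_n(x)b_n(y)$ is a Schmidt expansion of a square integrable kernel and $m_{j+1}\ge e^{m_j}$, then its partial sums of order $m_j$ converge to the kernel almost everywhere. This includes the Karhunen–Loève expansion of any square integrable random process. No smoothness, no bound on the singular functions and no independence are required.

In Section 4 we show that both the condition and the logarithm in Theorem 2 are sharp in case (I).

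**Theorem 3.** *Let $\mathcal M$ be convex.*

*a) If $\nu(\mathcal M)=\infty$, then there are a Borel probability measure $\mu$ on $\mathbb T$ and $f\in L_2(\mu)$ such that*
$$\sup_j|G^1_{m_j}(f,\mathcal T)|=\infty\quad\mu\text{-almost everywhere}.$$

*b) If $\nu(\mathcal M)<\infty$, then there are a probability measure $\mu$ on $\mathbb T$, whose density is a positive trigonometric polynomial, and a nonzero $f\in L_2(\mu)$ such that*
$$\Bigl\|\sup_j|G^1_{m_j}(f,\mathcal T)|\Bigr\|\ge c\log(1+\nu(\mathcal M))\,\|f\|$$
*with an absolute constant $c>0$.*

*In both cases realizations with $t=1$ exist, and the conclusion holds for all of them.*

Some assumption on the dictionary is needed in Theorem 2 (Remark 3.1), and convexity cannot be omitted from Theorem 1 (Remark 4.1). We do not know whether a weaker condition on a convex sequence suffices for $\mathcal T$ with Lebesgue measure, or in cases (II) and (III).

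Let us describe the idea of the proofs. In a greedy expansion the remainder has small correlation with every element of the dictionary. For our dictionaries the running maximum of the first $n$ partial sums is close to a combination of dictionary elements whose coefficients sum, in absolute value, to at most $\exp(n^C)$. Hence, after an exponential delay, the increments of the expansion are almost orthogonal to the running maximum. This is all that a proof of Doob's inequality needs. With a shorter delay the increments need only be almost orthogonal to polynomials of limited degree in the past. We show that this property is compatible with Menshov's example of large partial sums.

Logarithms are natural unless a base is shown. The letters $\mathbb P$ and $\mathbb E$ denote probability and expectation.

## 2. Increments of greedy expansions

In this section the dictionary is arbitrary. Since $\|f_m\|^2=\|f_{m-1}\|^2-|c_m|^2$, for $0\le a\le b$ we have
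$$E(a,b):=\sum_{a<l\le b}|c_l|^2=\|f_a\|^2-\|f_b\|^2.$$
The terms of a greedy expansion need not be orthogonal. The following lemma replaces orthogonality for sums over intervals. It is a quantitative form of the argument in [J]; an inequality of the same kind for products of projections appears in [Sa].

**Lemma 2.1.** *For $0\le a<b$ we have $\|G_b-G_a\|^2\le 4t^{-1}E(a,b)$.*

*Proof.* Choose $n$ with $a\le n<b$ for which $|c_{n+1}|$ is smallest. By (1.1), $\rho(f_n)\le t^{-1}|c_l|$ for all $l\in(a,b]$. Therefore
$$|\langle f_n,f_a-f_n\rangle|\le t^{-1}E(a,n),\qquad|\langle f_n,f_b-f_n\rangle|\le t^{-1}E(n,b).$$
The identity $\|h-f_n\|^2=\|h\|^2-\|f_n\|^2-2\operatorname{Re}\langle f_n,h-f_n\rangle$ now gives
$$\|f_a-f_n\|^2\le(2/t+1)E(a,n),\qquad\|f_b-f_n\|^2\le(2/t-1)E(n,b).$$
The triangle inequality and the Cauchy–Schwarz inequality finish the proof. ∎

In particular, $\{f_m\}$ is a Cauchy sequence. Since $\rho(f_m)\le|c_{m+1}|/t\to0$, its limit is orthogonal to $\mathcal D$, and we recover the theorem of Jones:
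$$\|f_m\|\to0. \tag{2.1}$$

The next lemma is the usual dyadic argument of Menshov and Rademacher. That it does not need exact orthogonality is well known (see [Mo]).

**Lemma 2.2.** *If $a=l_0<l_1<\dots<l_n\le b$, then*
$$\Bigl\|\max_{1\le r\le n}|G_{l_r}-G_a|\Bigr\|^2\le4t^{-1}(1+\log_2n)^2E(a,b).$$

*Proof.* For $0\le p\le\log_2n$ let $S_p^2$ be the sum of $|G_{l_v}-G_{l_u}|^2$ over all dyadic intervals $(u,v]\subset(0,n]$ of length $2^p$. By Lemma 2.1, $\|S_p\|^2\le4t^{-1}E(a,b)$. Each interval $(0,r]$ is a disjoint union of dyadic intervals of distinct lengths. So the maximum does not exceed $\sum_pS_p$. ∎

We also need the pathwise form of Doob's inequality from [ABPST]. We include its short proof.

**Lemma 2.3.** *Let $s_0=0,s_1,\dots,s_n$ be real numbers, and let $s_k^*:=\max_{0\le l\le k}s_l$. Then*
$$(s_n^*)^2\le4s_n^2-4\sum_{k=0}^{n-1}s_k^*(s_{k+1}-s_k).$$

*Proof.* If $s_k^*\ne s_{k-1}^*$, then $s_k=s_k^*\ge(s_k^*+s_{k-1}^*)/2$. Summation by parts therefore gives
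$$\sum_{k=0}^{n-1}s_k^*(s_{k+1}-s_k)=s_n^*s_n-\sum_{k=1}^ns_k(s_k^*-s_{k-1}^*)\le s_n^*s_n-\tfrac12(s_n^*)^2\le s_n^2-\tfrac14(s_n^*)^2.\qquad∎$$

## 3. A sufficient condition. Proof of Theorem 2

We call a function $H:\mathbb C^n\to\mathbb R$ *admissible* if
$$H(\lambda z)=\lambda H(z)\quad(\lambda\ge0),\qquad|H(z)-H(z')|\le\sum_{l=1}^n|z_l-z_l'|.$$
The functions $\operatorname{Re}\sum_l\alpha_lz_l$ with $|\alpha_l|\le1$ are admissible, and so is the maximum of finitely many admissible functions.

Let $\kappa\ge1$. We say that a dictionary satisfies the condition $(\mathcal E_\kappa)$ if for all $n\ge2$, all $g_1,\dots,g_n\in\mathcal D$, all admissible $H$ and all $h\in L_2(\mu)$,
$$|\langle h,H(g_1,\dots,g_n)\rangle|\le\exp(n^\kappa)\rho(h)+\|h\|/n. \tag{3.1}$$
This is the case if $H(g_1,\dots,g_n)$ always lies within distance $1/n$ of a linear combination of elements of $\mathcal D$ whose coefficients have $\ell_1$-norm at most $\exp(n^\kappa)$.

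Theorem 2 is the combination of Theorem 3.1 and Proposition 3.1 below.

**Theorem 3.1.** *Let $\mathcal D$ satisfy $(\mathcal E_\kappa)$, and let $\nu(\mathcal M)<\infty$. Then for every $f\in L_2(\mu)$, every $t\in(0,1]$ and every realization, inequality* (1.2) *holds with $C=C(\kappa)$, and $G_{m_j}\to f$ almost everywhere.*

*Proof.* We may assume that $\|f\|=1$, so that $\sum|c_l|^2\le1$. Define
$$N_1:=2,\qquad N_{k+1}:=\bigl\lceil N_k^2\exp\bigl(2(2N_k)^\kappa\bigr)\bigr\rceil.$$
Then $N_{k+1}\ge2N_k$ and $\sum_k1/N_k\le1$. For every $k\ge1$ there is $n_k\in[N_k,2N_k)$ with $|c_{n_k+1}|\le N_k^{-1/2}$. By (1.1),
$$\rho(f_{n_k})\le t^{-1}N_k^{-1/2}. \tag{3.2}$$
Put $n_0:=0$ and $\Delta_k:=G_{n_k}-G_{n_{k-1}}=f_{n_{k-1}}-f_{n_k}$. Lemma 2.1 gives
$$\sum_{k\ge1}\|\Delta_k\|^2\le4/t. \tag{3.3}$$
By (3.2), $\rho(\Delta_{k+2})\le2t^{-1}N_{k+1}^{-1/2}$, and by (3.3), $\|\Delta_{k+2}\|\le2/t$. Thus (3.1) shows that for $k\ge1$ and every admissible $H$,
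$$|\langle\Delta_{k+2},H(g_1,\dots,g_{n_k})\rangle|\le\frac4{tN_k}. \tag{3.4}$$

We first estimate $\sup_k|G_{n_k}|$. Fix $\zeta\in\{1,-1,i,-i\}$ and let $k$ run through the positive integers of one parity. Set
$$s_k:=\operatorname{Re}\,\zeta(\Delta_k+\Delta_{k-2}+\cdots),\qquad s_k^*:=\max(0,s_k,s_{k-2},\dots),$$
where only positive indices occur. Since $|c_l|\le1$, both $s_k$ and $s_k^*$ are admissible functions of $g_1,\dots,g_{n_k}$. They are real-valued, so (3.4) implies
$$\Bigl|\int s_k(s_{k+2}-s_k)\,d\mu\Bigr|\le\frac4{tN_k},\qquad\Bigl|\int s_k^*(s_{k+2}-s_k)\,d\mu\Bigr|\le\frac4{tN_k}.$$
The first inequality and (3.3) give $\|s_k\|^2\le4/t+8/t=12/t$. We apply Lemma 2.3 at each point and integrate. The second inequality then gives
$$\|s_k^*\|^2\le48/t+16/t=64/t.$$
By monotone convergence, $\|\sup_ks_k^*\|\le8t^{-1/2}$. The function $\sup_k|G_{n_k}|$ is at most the sum of the eight functions $\sup_ks_k^*$ corresponding to the four values of $\zeta$ and the two parities. Hence
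$$\Bigl\|\sup_k|G_{n_k}|\Bigr\|\le64\,t^{-1/2}. \tag{3.5}$$

We now pass to the sequence $\mathcal M$. By the definition of $N_k$, there is $p=p(\kappa)$ such that for each $k\ge1$ the $p$-fold iterate of the exponential function at $n_{k-1}$ exceeds $n_k$. So $(n_{k-1},n_k]$ is covered by $p$ intervals of the form $(M,e^M]$, and it contains at most $p\,\nu(\mathcal M)$ terms of $\mathcal M$. Let $Z_k$ be the maximum of $|G_{m_j}-G_{n_{k-1}}|$ over these terms, with $Z_k:=0$ if there are none. By Lemma 2.2,
$$\sum_k\|Z_k\|^2\le4t^{-1}\bigl(1+\log_2(p\,\nu(\mathcal M))\bigr)^2.$$
Since
$$\sup_j|G_{m_j}|\le\sup_k|G_{n_k}|+\Bigl(\sum_kZ_k^2\Bigr)^{1/2},$$
this and (3.5) prove (1.2).

To prove convergence, fix $a\in\mathbb N$. The sequence $g_{a+1},g_{a+2},\dots$ is a realization for $f_a$, with partial sums $G_{a+m}-G_a$. The sequence $\mathcal M_a:=\{m_j-a:\ m_j>a\}$ satisfies $\nu(\mathcal M_a)\le\nu(\mathcal M)$, because $e^M+a\le e^{M+a}$ for $M\ge0$. We apply (1.2) to $f_a$ and $\mathcal M_a$ and obtain
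$$\Bigl\|\limsup_{j\to\infty}|G_{m_j}-f|\Bigr\|\le\Bigl\|\sup_{m_j>a}|G_{m_j}-G_a|\Bigr\|+\|f_a\|\le C'\|f_a\|,$$
where $C'$ does not depend on $a$. By (2.1) the left side is zero. ∎

To verify $(\mathcal E_\kappa)$ we approximate $H$ by a polynomial. Polynomial approximation of a lattice operation is used in a similar way in Gowers' proof of the transference principle [G].

**Lemma 3.1.** *Let $H$ be admissible and $D\in\mathbb N$. There is a polynomial $P$ in $z_1,\bar z_1,\dots,z_n,\bar z_n$ whose coefficients have $\ell_1$-norm at most $2n\,4^{nD}$, and such that*
$$|P(z)|\le2n,\qquad|P(z)-H(z)|\le2nD^{-1/2}\qquad\text{if }\ \max_l|z_l|\le1.$$

*Proof.* Regard $H$ as a function of the real and imaginary parts $x_1,\dots,x_{2n}\in[-1,1]$. On this cube $|H|\le2n$, and $H$ is $1$-Lipschitz in each variable. Let $P$ be its Bernstein polynomial of degree $D$ in each variable. Thus $P(x)=\mathbb EH(Y_1,\dots,Y_{2n})$, where the $Y_r$ are independent and $Y_r$ is the average of $D$ independent signs with mean $x_r$. Since $\mathbb E|Y_r-x_r|\le D^{-1/2}$, both pointwise bounds follow.

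Written out over all choices of the $2nD$ signs, $P$ is a sum of $4^{nD}$ terms. Each term is a value of $H$ times a product of factors $(1\pm x_r)/2$. As a polynomial in $z$ and $\bar z$, each such factor has coefficients of $\ell_1$-norm one. ∎

**Proposition 3.1.** *Dictionaries of types* (I) *and* (III) *satisfy $(\mathcal E_\kappa)$ with an absolute $\kappa$. Dictionaries of type* (II) *satisfy it with $\kappa=\kappa(d)$.*

*Proof.* (I) Take $D=4n^4$ in Lemma 3.1. Every monomial in the $g_l$ and $\bar g_l$ belongs to $\mathcal D$, and $P(g_1,\dots,g_n)$ is within $1/n$ of $H(g_1,\dots,g_n)$.

(II) Write $g_l=a_{l,1}(x_1)\cdots a_{l,d}(x_d)$ with factors of norm one, and put
$$w:=\prod_{r=1}^d\sum_{l=1}^n|a_{l,r}(x_r)|.$$
Then $\|w\|\le n^d$ and $g_l=wu_l$, where $u_l$ is a product of functions of one variable and $|u_l|\le1$ (we put $0/0:=0$). By homogeneity, $H(g_1,\dots,g_n)=wH(u_1,\dots,u_n)$. For $D=4n^{2d+4}$ this function is within $1/n$ of $wP(u_1,\dots,u_n)$. The product of $w$ and any monomial in the $u_l$ and $\bar u_l$ has the form $\alpha g$ with $g\in\mathcal D$ and $|\alpha|\le n^d$. This gives (3.1).

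(III) Here $C$ denotes absolute constants. We use two elementary facts, valid for $0<\varepsilon<1/2$. First, there is a compactly supported step function $\tilde\gamma$ with at most $\varepsilon^{-C}$ steps such that $0\le\tilde\gamma\le\gamma$ and $\|\gamma-\tilde\gamma\|\le\varepsilon$. Second, for every bounded interval $I$ the function $|I|^{-1/2}\mathbf 1_I$ is within $\varepsilon$ of a combination of elements of $\mathcal D$ whose coefficients have $\ell_1$-norm at most $\varepsilon^{-C}$. For the second fact, reduce to $I=[0,1]$, convolve with a Gaussian of width comparable to $\varepsilon^2$, and take Riemann sums.

Replace $\gamma$ by $\tilde\gamma$, with $\varepsilon=1/(3n^2)$, in each $g_l$. Call the new functions $\tilde g_l$. This changes $H(g_1,\dots,g_n)$ by at most $1/(3n)$ in norm. There are $L\le n^C$ disjoint bounded intervals $I$, outside which all $\tilde g_l$ vanish, such that
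$$\tilde g_l=|I|^{-1/2}\beta_{l,I}e^{i\xi_lx}\quad\text{on }I,\qquad0\le\beta_{l,I}\le1.$$
The last bound holds because $\|\tilde g_l\|\le1$. Hence
$$H(\tilde g_1,\dots,\tilde g_n)=\sum_I|I|^{-1/2}\mathbf 1_I\,H(\beta_{1,I}e^{i\xi_1x},\dots,\beta_{n,I}e^{i\xi_nx}).$$
In this sum replace $H$ by the polynomial $P$ with $D=36n^4L^2$. The error is at most $1/(3n)$. Then replace each $|I|^{-1/2}\mathbf 1_I$ according to the second fact, with $\varepsilon=1/(6n^2L)$. Since $|P|\le2n$, the error is again at most $1/(3n)$. The dictionary is invariant under multiplication by $e^{i\xi x}$. So the result is a combination of its elements, and the coefficients have $\ell_1$-norm at most $\exp(n^C)$. ∎

**Remark 3.1.** *No sequence $\mathcal M$ gives convergence almost everywhere for all dictionaries, or even for all orthonormal bases.*

Indeed, by Menshov's theorem (see [KS]) there is an almost everywhere divergent orthonormal series $\sum a_j\psi_j$ with $a_j>0$ and $\sum a_j^2<\infty$. Adding a dummy variable, we may assume that $\{\psi_j\}$ has an infinite-dimensional orthogonal complement. Put $M_0:=0$ and choose $M_1<M_2<\cdots$ in $\mathcal M$ so that $a_j(M_j-M_{j-1})^{-1/2}$ strictly decreases. There is an orthonormal basis in which $\psi_j$ is the normalized sum of a block of $M_j-M_{j-1}$ elements, the blocks being disjoint. For this basis and $t=1$, the $G_{M_j}$ are the partial sums of the divergent series.

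## 4. Sharpness of the condition. Proof of Theorem 3

The main step is to construct a finite sequence of random variables that has partial sums as large as in Menshov's example, and that cannot be told from a sequence of martingale differences by polynomials of degree at most $K$. It is essential that the variables are bounded by a power of $K$ and of the length of the sequence. We start from a version of Menshov's construction with the Hilbert matrix (see [KS]) and correct its moments on events of small probability. The interpolation nodes proportional to perfect squares are borrowed from the theory of approximate degree (see [Sp]).

**Lemma 4.1.** *Let $J\ge2$ and $K\ge1$ be integers, and let $R:=20J^{5/2}K^2$. There are real random variables $\theta_1,\dots,\theta_J$, taking finitely many values, such that*
$$|\theta_j|\le R,\qquad\mathbb E\theta_j^2\le1/4, \tag{4.1}$$
$$\mathbb E\,\theta_jP(\theta_1,\dots,\theta_{j-1})=0\quad\text{for every polynomial }P\text{ of degree at most }K, \tag{4.2}$$
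$$\mathbb P\Bigl(\max_{h\le J}|\theta_1+\dots+\theta_h|\ge\frac{\sqrt J\log J}{2\pi}\Bigr)\ge\frac14. \tag{4.3}$$

*Proof.* For real $s$ consider the vector $v_s:=J^{-1/2}\bigl(e^{2\pi is(l-(J+1)/2)/J}\bigr)_{l=1}^J$. Both $\{v_j\}_{j=1}^J$ and $\{v_{\tau+1/2}\}_{\tau=1}^J$ are orthonormal bases of $\mathbb C^J$. The inner product of $v_{\tau+1/2}$ and $v_j$ equals $(-1)^{\tau-j}u_{j\tau}$, where
$$u_{j\tau}:=\frac1{J\sin(\pi(\tau-j+1/2)/J)}.$$
Hence the matrix $(u_{j\tau})$ is orthogonal.

Let $\tau$ be uniform on $\{1,\dots,J\}$, let $\sigma$ be an independent uniform sign, and put $\xi_j:=\frac12\sigma\sqrt J\,u_{j\tau}$. The variables $\xi_j$ are orthogonal and have mean zero. Also $\mathbb E\xi_j^2=1/4$ and $|\xi_j|\le\sqrt J/2$. Since $0<\sin x\le x$ on $(0,\pi)$,
$$|\xi_1+\dots+\xi_\tau|\ge\frac{\sqrt J}{2\pi}\sum_{l=0}^{\tau-1}\frac1{l+1/2}\ge\frac{\sqrt J}{2\pi}\log(2\tau+1). \tag{4.4}$$
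With probability at least $1/2$ we have $2\tau+1\ge J$.

Next we construct a vector for which the expectations in (4.2) have the opposite sign. Let $\ell$ be uniform on $\{1,\dots,J\}$ and independent of $\xi$, and put
$$\eta:=(\xi_1,\dots,\xi_{\ell-1},\,-(2J-\ell)\xi_\ell,\,0,\dots,0).$$
Considering the cases $\ell>j$ and $\ell=j$, we see that for every $P$
$$\mathbb E\,\eta_jP(\eta_1,\dots,\eta_{j-1})=\frac{(J-j)-(2J-j)}J\,\mathbb E\,\xi_jP(\xi_1,\dots,\xi_{j-1})=-\mathbb E\,\xi_jP(\xi_1,\dots,\xi_{j-1}). \tag{4.5}$$
Moreover, $|\eta_j|\le J^{3/2}$ and $\mathbb E\eta_j^2\le(4J+1)/4$.

Let $y_l:=20Jl^2$ for $l=1,\dots,K$, and let $L_1,\dots,L_K$ be the fundamental Lagrange polynomials for these nodes. Then
$$|L_l(1)|\le\prod_{r\le K,\ r\ne l}\frac{r^2}{|r^2-l^2|}=\frac{2(K!)^2}{(K-l)!\,(K+l)!}\le2.$$
The numbers $\omega_l:=-L_l(1)/(2y_l^3)$ therefore satisfy
$$\sum_l|\omega_l|y_l^2\le\sum_l\frac1{y_l}\le\frac1{10J},\qquad\sum_l\omega_ly_l^{q}=-\frac12\quad(3\le q\le K+2). \tag{4.6}$$

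Define $\theta$ as the following mixture. With probability $1/2$ it is $\xi$. For each $l$, with probability $|\omega_l|$, it is $y_l\xi$ if $\omega_l>0$ and $y_l\eta$ if $\omega_l<0$. With the remaining probability it is $0$.

Then $|\theta_j|\le y_KJ^{3/2}=R$, and by (4.6)
$$\mathbb E\theta_j^2\le\frac18+\frac1{10J}\cdot\frac{4J+1}4\le\frac14.$$
Property (4.3) follows from (4.4). If $P$ is a monomial of degree $q\le K$, then by (4.5)
$$\mathbb E\,\theta_jP(\theta_1,\dots,\theta_{j-1})=\Bigl(\frac12+\sum_l\omega_ly_l^{q+1}\Bigr)\,\mathbb E\,\xi_jP(\xi_1,\dots,\xi_{j-1}).$$
For $q\le1$ the second factor vanishes. For $q\ge2$ the first factor vanishes by (4.6). ∎

We now represent each $\theta_j$, up to a bounded variance, as a normalized sum of characters. Below, $e_r$ denotes the $r$-th unit vector and $\|k\|_1:=\sum_r|k_r|$. Fourier coefficients on $\mathbb T^N$ are taken with respect to normalized Lebesgue measure. We write $J_0$ for a sufficiently large absolute constant.

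**Lemma 4.2.** *Let $J\ge J_0$, and let $\{1,\dots,N\}$ be divided into consecutive blocks $B_1,\dots,B_J$ of sizes $n_1<\dots<n_J$, where*
$$n_1\ge(J\log N)^{20}. \tag{4.7}$$
*Put $b_r:=n_j^{-1/2}$ for $r\in B_j$. Then there is a positive trigonometric polynomial $W$ on $\mathbb T^N$, of degree at most one in each variable and with $\hat W(0)=1$, that has the following properties.*

*a) $|\hat W(k)|\le1/2$ for $k\ne0$. Also $\hat W(\pm e_r)=0$, and $\hat W(e_r-e_{r'})=0$ for $r\ne r'$.*

*b) For every nonempty $I\subset\{1,\dots,N\}$ and every $k\in\mathbb Z^N\setminus\{e_1,\dots,e_N\}$,*
$$\Bigl|\sum_{r\in I}b_r\hat W(k-e_r)\Bigr|\le\frac12\max_{r\in I}b_r.$$

*c) The integral of $W$ over the open set*
$$\Omega:=\Bigl\{x:\ \max_{h\le J}\Bigl|\sum_{r\in B_1\cup\dots\cup B_h}b_re^{ix_r}\Bigr|>\frac{\sqrt J\log J}{10}\Bigr\}$$
*is at least $1/12$.*

*Proof.* Apply Lemma 4.1 with $K:=\lceil\log_2N\rceil$, and put $\varepsilon:=Rn_1^{-1/2}$. By (4.7), if $J_0$ is large then
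$$JR^2\varepsilon=8000\,J^{17/2}K^6n_1^{-1/2}\le1/100. \tag{4.8}$$
We take $W:=(V+U)/2$. The density $V$ will produce the large partial sums, and $U$ will restore orthogonality inside the blocks.

*The density $V$.* For $r\in B_j$ let $a_r:=\theta_jn_j^{-1/2}$, so that $|a_r|\le\varepsilon$. Define
$$V(x):=\mathbb E\prod_{r=1}^N(1+2a_r\cos x_r).$$
Then $V>0$. For $k\in\{-1,0,1\}^N$ we have
$$\hat V(k)=\mathbb E\,a^k,\qquad\text{where }\ a^k:=\prod_ra_r^{|k_r|},$$
and all other coefficients vanish. By (4.2) the $\theta_j$ have mean zero and are orthogonal. So $\hat V(\pm e_r)=0$, and for $r\ne r'$
$$\hat V(e_r-e_{r'})=\begin{cases}\mathbb E\theta_j^2/n_j,&r,r'\in B_j,\\0,&r,r'\text{ in different blocks}.\end{cases} \tag{4.9}$$

We show that $V$ satisfies the inequality in b). Let $B_h$ be the first block that meets $I$. Put $b:=n_h^{-1/2}=\max_{r\in I}b_r$ and $q:=\|k\|_1$.

There are at most $q$ indices $r\in I$ with $k_r\ne0$. For them $\|k-e_r\|_1\ge\max(1,q-1)$, since $k\ne e_r$. Their total contribution is at most $bq\,\varepsilon^{\max(1,q-1)}\le2\varepsilon b$.

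The indices $r\in I$ with $k_r=0$ contribute nothing unless $k\in\{-1,0,1\}^N$. In that case $b_r\hat V(k-e_r)=n_j^{-1}\mathbb E\,\theta_ja^k$ for $r\in B_j$. So their contribution is at most
$$\Sigma:=\sum_{j\ge h}|\mathbb E\,\theta_ja^k|.$$
There are three cases.

1. The vector $k$ vanishes outside $B_1\cup\dots\cup B_{h-1}$. If $q\le K$, then $\Sigma=0$ by (4.2). If $q>K$, then $\Sigma\le JR\varepsilon^{K+1}\le b/100$, by (4.8) and because $\varepsilon^K\le2^{-K}\le1/N\le b$.

2. The support of $k$ meets a block $B_l$ with $l\ge h$, and $q\ge2$. Then $|a^k|\le Rb\varepsilon$, and $\Sigma\le JR^2\varepsilon b\le b/100$.

3. The support of $k$ is a single point of a block $B_l$ with $l\ge h$. Then $\Sigma=n_l^{-1/2}\mathbb E\theta_l^2\le b/4$.

In every case the whole sum is at most $b/4+2\varepsilon b\le b/2$.

*The density $U$.* Choose $\lfloor n_j/2\rfloor$ disjoint pairs in $B_j$ uniformly at random. A given pair is chosen with probability $p_j\in\{1/n_j,\,1/(n_j-1)\}$. Two given disjoint pairs are both chosen with probability at most $1/((n_j-1)(n_j-3))$. Put $\beta_j:=\mathbb E\theta_j^2/(n_jp_j)\le1/4$. Let $U_j$ be the expectation of the product
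$$\prod_{\{r,r'\}\ \text{chosen}}\bigl(1-2\beta_j\cos(x_r-x_{r'})\bigr),$$
and let $U:=U_1\cdots U_J$. Then $U>0$ and $\hat U(0)=1$.

For $k\in\mathbb Z^{B_j}$ the coefficient $\hat U_j(k)$ vanishes unless $k$ has $l$ coordinates equal to $1$ and $l$ equal to $-1$, for some $l$, and the rest equal to $0$. In that case it equals $(-\beta_j)^l$ times the probability that every positive coordinate is paired with a negative one. In particular,
$$\hat U_j(e_r-e_{r'})=-\mathbb E\theta_j^2/n_j\qquad(r\ne r'). \tag{4.10}$$
For $l\ge2$, looking at two of the positive coordinates, we get
$$|\hat U_j(k)|\le\frac{4^{-l}\,l(l-1)}{(n_j-1)(n_j-3)}\le n_j^{-2}.$$
Thus
$$|\hat U_j(k)|\le n_j^{-1}\quad(k\ne0),\qquad|\hat U_j(k)|\le n_j^{-2}\quad(\|k\|_1>2). \tag{4.11}$$
Also, $\hat U(k)=0$ unless the coordinates of $k$ sum to zero over every block. Together with (4.9)–(4.11) and the bound $|\hat V(k)|\le\varepsilon$ for $k\ne0$, this proves a).

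To finish the proof of b), we check that
$$\sum_{r=1}^N|\hat U(k-e_r)|\le3/n_1\qquad\text{for }k\notin\{e_1,\dots,e_N\}. \tag{4.12}$$
A nonzero term with $r\in B_j$ requires the coordinates of $k$ to sum to $1$ over $B_j$ and to $0$ over every other block. So only one block $B_j$ can contribute. Let $k'$ be the restriction of $k$ to it.

If $k'=e_{r'}$ for some $r'$, then $\sum_{r\in B_j}|\hat U_j(k'-e_r)|\le2$. In this case $k$ is nonzero on another block, which gives an additional factor of at most $1/n_1$. Otherwise $\|k'\|_1\ge3$. Then $k'-e_r\ne0$ for all $r$, and $\|k'-e_r\|_1=2$ for at most two values of $r$. By (4.11) the sum is at most $2n_j^{-1}+n_j\cdot n_j^{-2}$. This proves (4.12), and b) follows.

*Property c).* A point $x$ with density $V$ can be generated by choosing $\theta$ first and then choosing the $x_r$ independently, with densities $1+2a_r\cos x_r$. Given $\theta$, the sum $\sum_{r\in B_1\cup\dots\cup B_h}b_re^{ix_r}$ has mean $\theta_1+\dots+\theta_h$ and variance at most $J$. By Chebyshev's inequality it is within $2\sqrt J$ of its mean with conditional probability at least $3/4$. We use this for an index $h$ at which the maximum in (4.3) is attained. If $J_0$ is large, we obtain $\int_\Omega V\ge3/16$, and hence $\int_\Omega W\ge3/32>1/12$. ∎

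The next lemma finds suitable blocks in a given sequence. It is the only place where convexity is used.

**Lemma 4.3.** *Let $\mathcal M$ be convex, $J\ge J_0$ and $\nu(\mathcal M)\ge J^{100}$. Then there are terms $M_1<\dots<M_J$ of $\mathcal M$ such that*
$$M_1<M_2-M_1<\dots<M_J-M_{J-1},\qquad M_1\ge2(J\log M_J)^{20}.$$

*Proof.* Let $(M,e^M]$ contain at least $J^{100}$ terms, and put $L:=\max(M,J^{99})$. Then $(L,e^L]$ contains at least $J^{100}-J^{99}\ge2J^{99}$ terms. The function $F(u):=\exp(u^{1/100})$ satisfies $F(u)\ge u$ and $F(F(u))\ge e^u$ for large $u$. Replacing $L$ by $F(L)$ if necessary, we get a number $L\ge J^{99}$ such that $(L,F(L)]$ contains at least $J^{99}$ terms.

Select the smallest of these terms, then the smallest one that is more than three times the previous choice, and so on. If we can select $J$ terms in this way, we take them as $M_1,\dots,M_J$. Their differences increase, and
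$$2(J\log M_J)^{20}\le2(L^{1/99}L^{1/100})^{20}\le L<M_1.$$

Otherwise the terms in $(L,F(L)]$ are covered by fewer than $J$ intervals $[X,3X]$ with $X>L$. One of these intervals contains at least $J^{98}$ terms. So it contains two consecutive terms that differ by at most $X/(2J^2)$. By convexity all earlier differences, including $m_1-m_0$, are at most $X/(2J^2)$ as well. For $j=1,\dots,J$ we can therefore choose a term $M_j$ with
$$\frac{X(j^2-1/2)}{J^2}<M_j\le\frac{Xj^2}{J^2}.$$
With $M_0:=0$ we have $M_{j+1}-2M_j+M_{j-1}>0$. Finally, $J\le X^{1/99}$ and $M_J\le X$, so $M_1>X/(2J^2)\ge2(J\log M_J)^{20}$. ∎

*Proof of Theorem 3.* a) Let $\nu(\mathcal M)=\infty$.

*The coefficients.* We construct by induction numbers $0=T_0<T_1<\cdots$, with $T_s\in\mathcal M$ for $s\ge1$, and positive coefficients $A_r$ for $r\in I_s:=(T_{s-1},T_s]$. At stage $s$ take $J_s\ge\max(J_0,T_{s-1})$ so large that
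$$\log J_s\ge4^s,\qquad\alpha_s:=2^{-s}J_s^{-1/2}\le\tfrac13\min_{r\le T_{s-1}}A_r. \tag{4.13}$$
The second condition is omitted for $s=1$. Apply Lemma 4.3 with $J=J_s$ and put $T_s:=M_J$. Divide $I_s$ into the blocks
$$(T_{s-1},M_1],\ (M_1,M_2],\ \dots,\ (M_{J-1},M_J].$$
Their sizes strictly increase. They satisfy (4.7), since $T_{s-1}\le J_s\le M_1/2$. Lemma 4.2 gives numbers $b_r$, a polynomial $W_s$ in the variables $(x_r)_{r\in I_s}$, and a set $\Omega_s$. Put $A_r:=\alpha_sb_r$ for $r\in I_s$.

The sequence $\{A_r\}$ is constant on each block and strictly decreases from one block to the next. Also $\sum_{r\in I_s}A_r^2=4^{-s}$.

Since $\Omega_s$ is open, we can approximate its indicator from below by a continuous function, and then by a trigonometric polynomial. This gives a real trigonometric polynomial $P_s$ in the same variables with
$$-1\le P_s\le\mathbf 1_{\Omega_s},\qquad\int P_sW_s\ge1/20. \tag{4.14}$$

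*The measure.* We use a generalized Riesz product. For $r\in I_s$ choose an odd number $q_r\ge5$ greater than twice the degree of $P_s$. Put $Q_1:=1$ and $Q_{r+1}:=q_rQ_r$. Every integer $l$ has a unique finite expansion
$$l=\sum_rk_rQ_r,\qquad|k_r|<q_r/2.$$
We call $k=(k_r)$ the digits of $l$, and denote by $k^{(s)}$ the restriction of $k$ to $I_s$. The functions $\prod_{s\le S}W_s\bigl((Q_rx)_{r\in I_s}\bigr)$ are positive and have mean one on $\mathbb T$. Each of their Fourier coefficients is eventually constant as $S\to\infty$. So they converge weakly to a probability measure $\mu$, and
$$\hat\mu(l)=\Lambda(k):=\prod_s\hat W_s(k^{(s)}). \tag{4.15}$$

Let $\varphi_r(x):=e^{iQ_rx}$. If $l$ has digits $k$, then in $L_2(\mu)$
$$\langle\varphi_r,e^{ilx}\rangle=\hat\mu(l-Q_r)=\Lambda(k-e_r). \tag{4.16}$$
Indeed, if $k_r>-(q_r-1)/2$, then $l-Q_r$ has digits $k-e_r$. If $k_r=-(q_r-1)/2$, then the $r$-th digit of $l-Q_r$ is $(q_r-1)/2\ge2$. In this case both $\hat\mu(l-Q_r)$ and $\Lambda(k-e_r)$ vanish, because the $W_s$ have degree at most one in each variable.

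By (4.16) and Lemma 4.2 a), the $\varphi_r$ are orthonormal in $L_2(\mu)$. We define
$$f:=\sum_{r=1}^\infty A_r\varphi_r\in L_2(\mu).$$

*The steps of the algorithm.* Suppose that a remainder has the form $h=\sum_{r\in I}A_r\varphi_r$ with $I$ nonempty, and let $A:=\max_{r\in I}A_r$. The inner product of $h$ with $\varphi_r$ is $A_r$ if $r\in I$, and is zero otherwise.

Now let $l\notin\{Q_1,Q_2,\dots\}$, so that its digits $k$ differ from every $e_r$. By (4.16),
$$\langle h,e^{ilx}\rangle=\sum_s\Bigl(\sum_{r\in I\cap I_s}A_r\hat W_s(k^{(s)}-e_r)\Bigr)\prod_{s'\ne s}\hat W_{s'}(k^{(s')}).$$
When $I\cap I_s$ is nonempty, the $s$-th term is at most $\frac12\max_{r\in I\cap I_s}A_r$ in absolute value. If $k^{(s)}$ differs from every $e_r$, this is Lemma 4.2 b). Otherwise the inner sum is at most $\max_{r\in I\cap I_s}A_r$, and $k^{(s')}\ne0$ for some $s'\ne s$, so Lemma 4.2 a) supplies the factor $1/2$. Using (4.13), we obtain
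$$|\langle h,e^{ilx}\rangle|\le\frac A2\Bigl(1+\frac13+\frac19+\cdots\Bigr)=\frac34A.$$

Thus $\rho(h)=A$, and the supremum is attained exactly at those $\varphi_r$ with $r\in I$ and $A_r=A$. By induction, the algorithm with $t=1$ can be carried out, and it removes the terms of $f$ one at a time in nonincreasing order of the coefficients. So for every realization
$$G^1_m(f,\mathcal T)=\sum_{r\le m}A_r\varphi_r\quad\text{whenever }m\text{ is the right end of a block}. \tag{4.17}$$
All these values of $m$ belong to $\mathcal M$.

*Divergence.* Let $\Omega_s':=\{x\in\mathbb T:\ (Q_rx)_{r\in I_s}\in\Omega_s\}$. By (4.17) and (4.13), on $\Omega_s'$ we have
$$\max_{m\in\mathcal M\cap I_s}|G_m-G_{T_{s-1}}|>\alpha_s\sqrt{J_s}\,\log J_s/10\ge2^s/10.$$
It is enough to show that almost every point lies in infinitely many of the sets $\Omega_s'$.

Put $Y_s(x):=P_s\bigl((Q_rx)_{r\in I_s}\bigr)$. By (4.15) and the choice of the $q_r$,
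$$\int Y_s\,d\mu=\int P_sW_s\ge\frac1{20},\qquad\int Y_sY_{s'}\,d\mu=\int Y_s\,d\mu\int Y_{s'}\,d\mu\quad(s\ne s').$$
By (4.14), $|Y_s|\le1$ and $Y_s\le\mathbf 1_{\Omega_s'}$. Chebyshev's inequality gives
$$\mu\Bigl\{\sum_{s\le S}\mathbf 1_{\Omega_s'}<S/40\Bigr\}\le\mu\Bigl\{\sum_{s\le S}Y_s<S/40\Bigr\}\le\frac{1600}S.$$
Letting $S\to\infty$, we get $\sum_s\mathbf 1_{\Omega_s'}=\infty$ $\mu$-almost everywhere. This proves a).

b) If $\nu(\mathcal M)<J_0^{100}$, take Lebesgue measure and $f=1$, with $c$ small enough. Otherwise put $J:=\lfloor\nu(\mathcal M)^{1/100}\rfloor$ and carry out only the first stage of the above construction, with $A_r:=b_r$ and without (4.13). Take $W_s:=1$ in all later variables. Then $\mu$ has the positive polynomial density $W_1\bigl((Q_rx)_{r\in I_1}\bigr)$, and the function $f:=\sum_{r\in I_1}b_r\varphi_r$ has norm $\sqrt J$. Formula (4.17) holds as before, and $\mu(\Omega_1')\ge\int Y_1\,d\mu\ge1/20$. Hence
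$$\Bigl\|\sup_j|G^1_{m_j}(f,\mathcal T)|\Bigr\|\ge\frac{\log J}{10\sqrt{20}}\,\|f\|\ge c\log(1+\nu(\mathcal M))\,\|f\|.$$
This proves Theorem 3. Together with Theorem 2 it gives Theorem 1. ∎

**Remark 4.1.** *There is a nonconvex sequence with $\nu(\mathcal M)=\infty$ for which statement b) of Theorem 1 holds.*

*Proof.* For any dictionary and $n<b$,
$$E(n,b)\le2\operatorname{Re}\langle f_n,f_n-f_b\rangle\le2t^{-1}|c_{n+1}|\bigl((b-n)E(n,b)\bigr)^{1/2}.$$
So $|c_{n+1}|^2\ge t^2E(n,b)/(4(b-n))$, that is,
$$E(n+1,b)\le\Bigl(1-\frac{t^2}{4(b-n)}\Bigr)E(n,b).$$
It follows that $E(b-2^p,b)\le e^{-t^2/8}E(b-2^{p+1},b)$ when $2^{p+1}\le b$. By Lemma 2.1, for even $b$,
$$\sum_{1\le2^p\le b/2}\|G_b-G_{b-2^p}\|^2\le C(t)\,E(b/2,b).$$
Take even numbers $b_k\ge2$ with $b_{k+1}\ge e^{b_k}$. Let $\mathcal M$ consist of the $b_k$ and of all numbers $b_k-2^p$ with $1\le2^p\le b_k/2$. Then $\nu(\mathcal M)=\infty$. The intervals $(b_k/2,b_k]$ are disjoint, so $\sum_{k,p}|G_{b_k}-G_{b_k-2^p}|^2<\infty$ almost everywhere. Since $G_{b_k}\to f$ almost everywhere by Theorem 2, the same is true along $\mathcal M$. ∎
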